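# One-Step Inference for Low-Rank LLM Evaluation: A Short Proof and a Dimension-Free Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaderboards for large language models (LLMs) are built from sparse pairwise votes. Li, Simchi-Levi and Sun model these votes by a low-rank score tensor. They bound the remainder of the efficient one-step estimator of $\langle\Gamma,T^\star\rangle$ by a multiple of $C_A\|\Gamma\|_1\bar d\log^c\bar d/n$. Here $\bar d$ is the largest mode size, and $C_A$ is an entrywise norm of the inverse information, which they bound by $O(\sqrt{\bar d})$. We give a short proof of this theorem, using two elementary facts about tangent spaces and one application of Bernstein's inequality. We also show that $C_A=O(1)$, so the efficient estimator needs no larger order of sample size than the score-whitened one. These results concern the design-averaged plug-in information operator, which is the one analysed in the original proof. For the empirical operator, we prove the original bound when its designs are not reused in the initial estimator. With reuse, the bound can fail by a factor of $\sqrt{\bar d}$, up to logarithms, and by no more.

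## 1. Introduction

Platforms such as Arena rank LLMs by asking users which of two responses they prefer (Chiang et al., 2024). Once votes are separated by task, language or user group, few remain in each context. Useful confidence intervals must therefore pool information across contexts.

Li, Simchi-Levi and Sun (2026a), henceforth LSS, arrange the abilities in a tensor $T^\star$ of low Tucker rank. Each vote follows a Bradley–Terry–Luce (BTL) law governed by the difference of two entries. To estimate $\psi(T^\star)=\langle\Gamma,T^\star\rangle$, they correct an initial fit along an estimate of the efficient influence function $\phi^\star$. Their main result, Theorem 4.4, states that with high probability

$$
\big|\hat\psi-\psi(T^\star)-\mathbb P_n\phi^\star\big|\le C\,C_A\|\Gamma\|_1\frac{\bar d\log^c\bar d}{n}. \tag{1.1}
$$

Their proof bounds six remainder terms. It uses a resolvent expansion, perturbation bounds for the tangent projector, and a further Neumann series for the estimated Fisher weights. They show that $C_A$ is bounded when these weights are nearly constant, and introduce score whitening to avoid $C_A$ otherwise. We ask:

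*Can (1.1) be read directly from the information equation, and is the factor $C_A$ needed?*

### 1.1. Our contributions

**A short proof of the error bound.** We expand the bias at the *estimated* tangent space, where the information equation cancels its linear part exactly. We compare the true and estimated directions by writing both tangent spaces in the same coordinates. No tangent projector or inverse operator is expanded. The complete proof of (1.1) is in Appendices A.1 and A.2. It also covers the whitened and inverse-probability-weighted estimators.

**A dimension-free constant.** Testing the information equation on one slice of the tensor shows that $C_A\asymp1$ (Appendix A.3). This holds for any fixed bound on the scores and arbitrary mode sizes. It strengthens (1.1) and is not needed to prove it.

**The empirical information operator.** LSS define the estimated information in two ways. Their proof (Appendix C.9) averages over the design law, whereas their display (4.1) averages over the training designs. Under the second definition, (1.1) is false for some initial estimators allowed by their assumptions. Theorem 5.1 proves (1.1) when the training sample is split and gives the sharp substitute when it is not. Proposition 5.2 gives the counterexample.

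### 1.2. Closely related literature

**Low-rank inference.** Debiasing an entrywise accurate initial estimator is developed for matrices by Xia and Yuan (2021) and for tensors by Ma and Xia (2024). The model and estimators studied here are those of LSS. We keep two of their ideas: the non-tangent part of the initial error is quadratic, and entrywise errors should be paired with the $\ell_1$ norm of the direction. We use none of their lemmas. Their sequel (Li, Simchi-Levi and Sun, 2026b) treats matrices, adopts the design-averaged operator, and retains a condition on $C_A$. Huang and Gu (2026) obtain efficient inference in generalized factor models by analysing a particular gradient descent algorithm.

**Inverse information matrices.** The inverse Hessian is known to be close to diagonal or block diagonal in several models. These include the BTL model (Simons and Yao, 1999), two-way panels (Fernández-Val and Weidner, 2016) and nonlinear factor models with comparable dimensions (Chen, Fernández-Val and Weidner, 2021, Lemma 2). These are the closest precedents we know for Proposition 4.3, which concerns Tucker tensors observed through contrasts.

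**Semiparametric and variational arguments.** Splitting a one-step remainder into a bias and a centered fluctuation is standard; see Chernozhukov, Newey and Singh (2023). Fitting two nuisance quantities on separate samples is the double cross-fitting of Newey and Robins (2018). Our comparison of two information equations follows Strang's lemmas in finite element analysis (Ciarlet, 1978, Chapter 4).

### 1.3. Organization

Sections 2 and 3 give the model and the information equation. Section 4 states the main results and outlines the proof. Section 5 treats the variants. All proofs are completed in the appendices.

## 2. Model setting

Tensors are indexed by $\omega\in[d_1]\times\dots\times[d_m]$, and the first mode lists $d_1\ge2$ models. Put $d^\star=\prod_jd_j$ and $\bar d=\max_jd_j$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. We also use the averaged norms

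$$
|W|_1=\|W\|_1/d^\star,\qquad |W|_2=\|W\|_F/\sqrt{d^\star},\qquad\text{so that}\quad |W|_1\le|W|_2\le\|W\|_\infty .
$$

Let $Q$ subtract the mean along the first mode, and call $W$ *centered* if $QW=W$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m$, the rank, the constants in the assumptions, the number of folds, and an arbitrary fixed exponent $\gamma>0$. They never depend on $n$, the $d_j$ or $\Gamma$.

**Assumption 2.1 (Signal).** The tensor $T^\star=\mathcal C\times_1U_1\cdots\times_mU_m$ is centered and has Tucker rank $r=(r_1,\dots,r_m)$. Each $U_j$ has orthonormal columns, and its rows have squared norm at most $\mu r_j/d_j$. Also $\|T^\star\|_\infty\le B$ and $\|T^\star\|_F\gtrsim\sqrt{d^\star}$. The nonzero singular values of all mode unfoldings lie in $[\lambda_{\min},\kappa\lambda_{\min}]$.

Write $P_j=U_jU_j^\top$. Since $\|T^\star\|_F\le\sqrt{r_1}\,\kappa\lambda_{\min}$, we have

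$$
\|T^\star\|_\infty\lesssim1,\qquad \|P_j\|_\infty\lesssim1/d_j,\qquad \lambda_{\min}\gtrsim\sqrt{d^\star}. \tag{2.1}
$$

We observe $n$ independent copies of $(X,Y)$, with law $\mathbb P^\star$. The design $X=E_{\omega^+}-E_{\omega^-}$ is a difference of basis tensors. Its indices $\omega^+=(a,u)$ and $\omega^-=(b,u)$ compare models $a<b$ in context $u$. We abbreviate $\langle W,X\rangle$ to $W(X)$ and put $\eta^\star=T^\star(X)$.

**Assumption 2.2 (Design).** Under the law $\Pi$ of $X$, every comparison has probability within constant factors of its probability under uniform sampling.

The identity $\sum_{a<b}(z_a-z_b)^2=d_1\sum_a(z_a-\bar z)^2$ shows that $\mathbb E\,W(X)^2=\frac{2d_1}{d_1-1}|QW|_2^2$ under uniform sampling. Together with the triangle inequality, this gives

$$
\Pi\big[W(X)^2\big]\asymp|QW|_2^2,\qquad \Pi|W(X)|\lesssim|W|_1. \tag{2.2}
$$

Given $X$, the law of $Y$ depends only on $\eta^\star$. Let $s(y,\eta)$ be its score and $I(\eta)$ its Fisher information. Dots denote derivatives in $\eta$.

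**Assumption 2.3 (Score).** For $|\eta|\le2B+1$, the function $I$ is Lipschitz, $I\asymp1$, and $|\dot s|+|\ddot s|\lesssim1$. At $\eta=\eta^\star$,

$$
\mathbb E[s\mid X]=0,\qquad \mathbb E[\dot s\mid X]=-I(\eta^\star),\qquad \mathbb E[|s|^q\mid X]\le q!\,C^q\quad(q=1,2,\dots).
$$

The BTL model satisfies this assumption, with $s=y-\sigma(\eta)$, $I=\sigma'$ and $\sigma(\eta)=(1+e^{-\eta})^{-1}$.

## 3. Semiparametric efficiency: tangent space and information

### 3.1. The tangent space

The tangent space at $T^\star$ of the manifold of rank-$r$ tensors consists of the tensors

$$
\dot{\mathcal C}\times_1U_1\cdots\times_mU_m+\sum_j\mathcal C\times_j\dot U_j\times_{k\ne j}U_k .
$$

Each has exactly one such representation with $U_j^\top\dot U_j=0$ for all $j$ (Koch and Lubich, 2010). Since $\mathbf 1^\top U_1=0$, it is centered exactly when $\mathbf 1^\top\dot U_1=0$.

Setting $M_j=\dot U_jU_j^\top$, we can therefore write the centered tangent space as

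$$
\mathbb T=\{J(Z,M):\mathbf 1^\top M_1=0\},\qquad J(Z,M)=\mathcal PZ+\sum_jT^\star\times_jM_j. \tag{3.1}
$$

Here $Z$ is any tensor, $M_j\in\mathbb R^{d_j\times d_j}$, and $\mathcal PZ=Z\times_1P_1\cdots\times_mP_m$.

Each $W\in\mathbb T$ has unique *canonical coordinates*, namely those with $Z=\mathcal PZ$ and $M_j=(\mathrm{Id}-P_j)M_jP_j$. They depend linearly on $W$, and they make the $m+1$ summands in (3.1) orthogonal. Counting them gives $\dim\mathbb T=\prod_jr_j+\sum_jr_j(d_j-r_j)-r_1$.

### 3.2. The information equation

Define the information form

$$
g(V,W)=\langle GV,W\rangle=\Pi\big[I(\eta^\star)V(X)W(X)\big].
$$

By (2.2), $g(W,W)\asymp|W|_2^2$ for centered $W$. Hence there is a unique $H^\star\in\mathbb T$ with

$$
g(H^\star,W)=\langle\Gamma,W\rangle\qquad\text{for all }W\in\mathbb T. \tag{3.2}
$$

Equivalently, $H^\star=A^{-1}P_{\mathbb T}\Gamma$, where $P_{\mathbb T}$ is the orthogonal projector and $A=P_{\mathbb T}GP_{\mathbb T}$ acts on $\mathbb T$. The efficient influence function is $\phi^\star=s(Y,\eta^\star)H^\star(X)$. It has mean zero, and its variance $V_{\rm eff}$ is the efficiency bound identified by LSS.

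## 4. One-step estimation and upper bound analysis

### 4.1. The one-step estimator

Split the data into a fixed number $K\ge2$ of equal folds. For fold $k$, fit $\hat T$ on the other folds. Put $\hat\eta=\hat T(X)$ and $\Delta=\hat T-T^\star$. Define $\hat P_j,\hat{\mathcal P},\hat J,\hat{\mathbb T},\hat g$ and $\hat A$ by replacing $T^\star$ with $\hat T$. In particular,

$$
\hat g(V,W)=\Pi\big[I(\hat\eta)V(X)W(X)\big].
$$

Let $\hat H\in\hat{\mathbb T}$ solve

$$
\hat g(\hat H,W)=\langle\Gamma,W\rangle\qquad\text{for all }W\in\hat{\mathbb T}. \tag{4.1}
$$

With $\mathbb P_{n,k}$ denoting the average over fold $k$, set

$$
\hat\phi=s(Y,\hat\eta)\hat H(X),\qquad \hat\psi_k=\psi(\hat T)+\mathbb P_{n,k}\hat\phi,\qquad R_k=\hat\psi_k-\psi(T^\star)-\mathbb P_{n,k}\phi^\star .
$$

The estimator $\hat\psi$ is the average of the $\hat\psi_k$, so the remainder in (1.1) is the average of the $R_k$. Unequal folds of comparable size are handled by weighting them by size. As in LSS,

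$$
C_A=\frac1{d^\star}\max\big\{\|A^{-1}P_{\mathbb T}\|_{\infty\to\infty},\ \|\hat A^{-1}P_{\hat{\mathbb T}}\|_{\infty\to\infty}\big\}.
$$

### 4.2. Assumption on the initial estimator

Put $\varepsilon=\sqrt{\bar d\log^c\bar d/n}$. We take $c\ge1$, since enlarging $c$ only weakens (4.2) below. Throughout, $n\ge C_0\bar d\log^c\bar d$ for a sufficiently large constant $C_0$, so that $\varepsilon$ is small.

**Assumption 4.1 (Initial estimator).** With probability at least $1-\bar d^{-c_0}$, in every fold,

$$
\hat T\text{ is centered of rank }r,\qquad \|\Delta\|_\infty\lesssim\varepsilon,\qquad \|\hat P_j-P_j\|_\infty\lesssim\varepsilon/d_j\quad(j\le m). \tag{4.2}
$$

This is part of Assumption 4.1 of LSS. For small $\varepsilon$, the other bounds in that assumption follow from (4.2) and Cauchy–Schwarz.

### 4.3. Main error bound

Assumptions 2.1–2.3 and 4.1 are in force from now on.

**Theorem 4.2 (Error bound).** *Condition on any training sample for which (4.2) holds. With probability at least $1-\bar d^{-\gamma}$,*

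$$
|R_k|\lesssim C_A\|\Gamma\|_1\frac{\bar d\log^c\bar d}{n}.
$$

*Hence (1.1) holds, with $C_A$ maximized over the folds, with probability at least $1-\bar d^{-c_0}-K\bar d^{-\gamma}$.*

No sparsity or alignment condition on $\Gamma$ is needed.

**Proposition 4.3 (Size of $C_A$).** *Whenever (4.2) holds, $C_A\asymp1$. The factor $C_A$ may therefore be deleted from Theorem 4.2.*

**Corollary 4.4 (CLT and variance estimation).** *Suppose that $\Gamma\ne0$ has boundedly many nonzero entries and that $\|P_{\mathbb T}\Gamma\|_F\gtrsim\sqrt{\bar d/d^\star}\,\|\Gamma\|_F$. If $\bar d\to\infty$ and $\bar d\log^{2c}\bar d/n\to0$, then*

$$
\sqrt{n/V_{\rm eff}}\,\big(\hat\psi-\psi(T^\star)\big)\xrightarrow{d}\mathcal N(0,1).
$$

*Let $\hat V$ be the average of $\mathbb P_{n,k}\hat\phi^2$ over the folds. If the score is bounded, as in the BTL model, then $|\hat V/V_{\rm eff}-1|\lesssim\varepsilon$ with probability at least $1-\bar d^{-c_0}-K\bar d^{-\gamma}$.*

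This gives Theorem 4.5 of LSS without $C_A$ in the sample-size condition.

### 4.4. Proof outline

Since $\mathbb P^\star\phi^\star=0$,

$$
R_k=\underbrace{(\mathbb P_{n,k}-\mathbb P^\star)(\hat\phi-\phi^\star)}_{\text{fluctuation}}+\underbrace{\langle\Gamma,\Delta\rangle+\mathbb P^\star\hat\phi}_{\text{bias}}. \tag{4.3}
$$

Take $\|\Gamma\|_1=1$. Inserting the coordinates of a vector of $\mathbb T$ into $\hat J$ changes it by a relative amount $O(\varepsilon)$. Subtracting (3.2) from (4.1) then gives $|\hat H-H^\star|_2\lesssim\varepsilon\sqrt{\bar d}$, so the fluctuation is $O(\varepsilon^2)$.

To first order, the bias is $\langle\Gamma,\Delta\rangle-\hat g(\hat H,\Delta)$. By (4.1), this would vanish if $\Delta$ belonged to $\hat{\mathbb T}$. It does belong to $\hat{\mathbb T}$ up to an entrywise error $O(\varepsilon^2)$, and that error costs only $O(\varepsilon^2(1+|\hat H|_1))$.

## 5. Score whitening and extensions

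### 5.1. Whitening and inverse-probability weighting

The proofs of Theorem 4.2 and Proposition 4.3 use the pair $(s,I)$ only through Assumption 2.3, and they allow both functions to depend on $X$. The proof of Corollary 4.4 also uses $\mathbb E[s^2\mid X]\asymp1$.

In the BTL model, let $w$ be the density of the uniform design with respect to $\Pi$. The pair $(ws/I,\ w)$ meets all these requirements. For this pair, $g$ and $\hat g$ both equal the unweighted form of the uniform design, so

$$
\hat H=\frac{d^\star(d_1-1)}{2d_1}\,P_{\hat{\mathbb T}}\Gamma .
$$

This is the weighted and whitened direction of LSS, with their effective comparison dimension written out. The choice $w=1$ is plain whitening. Both estimators therefore have remainder $O(\|\Gamma\|_1\varepsilon^2)$. They satisfy Corollary 4.4 with the variance of their own influence function in place of $V_{\rm eff}$.

### 5.2. The empirical information operator

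Let $\nu$ be the empirical law of a prespecified set of $n'\asymp n$ training designs, and put

$$
\tilde g(V,W)=\nu\big[I(\hat\eta)V(X)W(X)\big].
$$

Define $\tilde H$, $\tilde R_k$ and $\tilde C_A$ using $\tilde g$ in place of $\hat g$. This estimator does not require knowledge of $\Pi$.

**Theorem 5.1 (Empirical information).** *Outside a set of training samples of probability $\bar d^{-c_0}+\bar d^{-\gamma}$, the direction $\tilde H$ is well defined and the following hold with conditional probability at least $1-\bar d^{-\gamma}$.*

*(i) If $\hat T$ is independent of the designs in $\nu$, then $|\tilde R_k|\lesssim\tilde C_A\|\Gamma\|_1\varepsilon^2$.*

*(ii) Under arbitrary dependence, $|\tilde R_k|\lesssim\sqrt{\bar d}\,\|\Gamma\|_1\varepsilon^2$.*

**Proposition 5.2 (Reuse of the training designs).** *For every large $\bar d$ there is a BTL instance, with $\nu$ formed from the whole training sample, that satisfies the assumptions of Theorem 4.4 of LSS with fixed constants. In this instance, with probability bounded away from zero, $\tilde C_A\lesssim1$ in every fold and*

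$$
\frac1K\sum_k\tilde R_k\gtrsim\sqrt{\bar d/\log^c\bar d}\;\|\Gamma\|_1\varepsilon^2 .
$$

The initial estimator in this example is adversarial. The example shows that accuracy of $\hat T$ alone does not justify reusing the designs. It does not show that any commonly used fitting procedure fails.

## Appendix A. Proofs for Section 4

Fix a training sample satisfying (4.2).

### A.1. Two facts about the tangent spaces

To any pair $(Z,M)$ attach the envelope

$$
F(\omega)=|Z|_2+\sum_jf_j(\omega_j),\qquad f_j(a)=\sqrt{d_j}\,\|e_a^\top M_j\|_2 .
$$

The root mean square of $f_j$ over $[d_j]$ is $\|M_j\|_F$, and its maximum is at most $\sqrt{\bar d}\,\|M_j\|_F$.

**Lemma A.1 (Common coordinates).** *For every $(Z,M)$ and $\omega$,*

$$
|J(Z,M)_\omega|\lesssim F(\omega),\qquad |(\hat J-J)(Z,M)_\omega|\lesssim\varepsilon F(\omega). \tag{A.1}
$$

*If $(Z,M)$ are the canonical coordinates of $W\in\mathbb T$, then*

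$$
|Z|_2+\sum_j\|M_j\|_F\lesssim|W|_2. \tag{A.2}
$$

*In these coordinates, $LW=\hat J(Z,M)$ defines a linear bijection $L:\mathbb T\to\hat{\mathbb T}$, and*

$$
\|W\|_\infty\lesssim\sqrt{\bar d}\,|W|_2,\qquad \|LW-W\|_\infty\lesssim\varepsilon\sqrt{\bar d}\,|W|_2,\qquad |LW-W|_2\lesssim\varepsilon|W|_2. \tag{A.3}
$$

*Proof.* By (2.1) and (4.2), the Kronecker product $\mathcal P$ has entries $O(1/d^\star)$, and $\hat{\mathcal P}-\mathcal P$ has entries $O(\varepsilon/d^\star)$. This bounds the terms in $Z$. For any tensor $S$, Cauchy–Schwarz gives $|(S\times_jM_j)_\omega|\le\|S\|_\infty f_j(\omega_j)$. Taking $S=T^\star$ and $S=\Delta$ proves (A.1).

If a matrix $N$ satisfies $N=NP_j$, then

$$
|T^\star\times_jN|_2\ge\frac{\lambda_{\min}}{\sqrt{d^\star}}\|N\|_F\gtrsim\|N\|_F. \tag{A.4}
$$

Orthogonality of the summands in (3.1) now gives (A.2). Thus $|F|_2\lesssim|W|_2$ and $\|F\|_\infty\lesssim\sqrt{\bar d}\,|W|_2$, and (A.3) follows from (A.1). For small $\varepsilon$, the last bound in (A.3) makes $L$ injective. The two spaces have the same dimension, so $L$ is bijective. ∎

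**Lemma A.2 (The error is almost tangent).** *There is $\Delta_0\in\hat{\mathbb T}$ with $\|\Delta-\Delta_0\|_\infty\lesssim\varepsilon^2$.*

*Proof.* Put $D_j=P_j-\hat P_j$. The absolute row sums of $\hat P_j$ are $O(1)$, and those of $D_j$ are $O(\varepsilon)$. Expand

$$
T^\star=T^\star\times_1(\hat P_1+D_1)\cdots\times_m(\hat P_m+D_m).
$$

Terms with at least two factors $D_j$ have entries $O(\varepsilon^2)$. In a term with exactly one such factor, replacing $T^\star$ by $\hat T$ costs $O(\varepsilon^2)$ and leaves $\hat T\times_jD_j$. Hence $T^\star=\hat J(T^\star,D)+O(\varepsilon^2)$ entrywise. Both $T^\star$ and $\hat T$ are centered, so $\mathbf 1^\top D_1=0$ and $\hat J(T^\star,D)\in\hat{\mathbb T}$. Since $\hat T\in\hat{\mathbb T}$, we may take $\Delta_0=\hat T-\hat J(T^\star,D)$. ∎

### A.2. Proof of Theorem 4.2

We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). Suppose $\mathbb E|\chi|^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$. Then an average of $n'$ independent copies of $\chi$ is within $\sqrt{2vt/n'}+bt/n'$ of its mean, with probability at least $1-2e^{-t}$.

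In particular, suppose that

$$
|\chi|\lesssim\big(1+|s(Y,\eta^\star)|\big)\rho(X),\qquad \Pi\rho^2\lesssim\bar d,\qquad 0\le\rho\lesssim\bar d. \tag{A.5}
$$

We may then take $v,b\asymp\bar d$. An average of $n'\asymp n$ copies is therefore within $O(\varepsilon)$ of its mean with probability at least $1-\bar d^{-\gamma}$.

By homogeneity, assume $\|\Gamma\|_1=1$.

**Step 1: the direction.** By (3.2) and (A.3),

$$
|H^\star|_2^2\lesssim g(H^\star,H^\star)=\langle\Gamma,H^\star\rangle\le\|H^\star\|_\infty\lesssim\sqrt{\bar d}\,|H^\star|_2 .
$$

Hence $|H^\star|_2\lesssim\sqrt{\bar d}$ and $\|H^\star\|_\infty\lesssim\bar d$. Since $|I(\hat\eta)-I(\eta^\star)|\lesssim\varepsilon$, Cauchy–Schwarz with (2.2) and (A.3) gives

$$
|\hat g(LV,LW)-g(V,W)|\lesssim\varepsilon|V|_2|W|_2\qquad(V,W\in\mathbb T). \tag{A.6}
$$

Write $\hat H=LV$ and put $W=V-H^\star$. The information equations (3.2) and (4.1) give

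$$
|W|_2^2\lesssim g(W,W)=\big[g(V,W)-\hat g(LV,LW)\big]+\langle\Gamma,LW-W\rangle\lesssim\varepsilon\big(|W|_2+\sqrt{\bar d}\big)|W|_2 .
$$

As $\varepsilon$ is small, $|W|_2\lesssim\varepsilon\sqrt{\bar d}$. Applying (A.3) to $\hat H-H^\star=(LV-V)+W$ yields

$$
|\hat H-H^\star|_2\lesssim\varepsilon\sqrt{\bar d},\qquad \|\hat H-H^\star\|_\infty\lesssim\varepsilon\bar d. \tag{A.7}
$$

**Step 2: the fluctuation.** Since $\dot s$ is bounded,

$$
|\hat\phi-\phi^\star|\lesssim|s(Y,\eta^\star)|\,|(\hat H-H^\star)(X)|+\varepsilon|\hat H(X)| .
$$

By Step 1 and (2.2), $\chi=(\hat\phi-\phi^\star)/\varepsilon$ satisfies (A.5). The fluctuation in (4.3) is thus $O(\varepsilon^2)$ with probability at least $1-\bar d^{-\gamma}$.

**Step 3: the bias.** Taylor's formula and Assumption 2.3 give

$$
\mathbb E[s(Y,\hat\eta)\mid X]=-I(\hat\eta)\Delta(X)+O(\varepsilon^2).
$$

Multiply by $\hat H(X)$ and integrate. Then replace $\Delta$ by the $\Delta_0$ of Lemma A.2. Since $\Pi|\hat H(X)|\lesssim|\hat H|_1$,

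$$
\langle\Gamma,\Delta\rangle+\mathbb P^\star\hat\phi=\big[\langle\Gamma,\Delta_0\rangle-\hat g(\hat H,\Delta_0)\big]+O\big(\varepsilon^2(1+|\hat H|_1)\big). \tag{A.8}
$$

The bracket is zero by (4.1). The operator $\hat A^{-1}P_{\hat{\mathbb T}}$ is symmetric, so its $1\to1$ and $\infty\to\infty$ norms agree. Hence $|\hat H|_1\le C_A$.

Finally, $C_A\gtrsim1$, because the eigenvalues of $A^{-1}$ are of order $d^\star$ and an operator norm dominates every eigenvalue. Therefore $|R_k|\lesssim C_A\varepsilon^2$. A union bound over the folds gives (1.1). ∎

### A.3. Proof of Proposition 4.3

Only the upper bound remains. Let $\|V\|_\infty\le1$ and $W=A^{-1}P_{\mathbb T}V/d^\star$. We must show that $\|W\|_\infty\lesssim1$. By the definition of $W$,

$$
g(W,S)=\langle V,S\rangle/d^\star\le|S|_1\qquad(S\in\mathbb T). \tag{A.9}
$$

Taking $S=W$ gives $|W|_2\lesssim1$. Let $(Z,M)$ be the canonical coordinates of $W$. By (A.2), $|Z|_2$ and the mean of each $f_k$ are $O(1)$. By (A.1), it suffices to show that $t=f_j(a)$ is $O(1)$ for every $j$ and $a$.

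Consider the tensor $S=T^\star\times_j(e_ae_a^\top M_j)$, which is supported on one slice. Cauchy–Schwarz and (A.4) give

$$
|S_\omega|\lesssim t\,\mathbf 1\{\omega_j=a\},\qquad |S|_2^2\gtrsim t^2/d_j .
$$

By (3.1), $QS\in\mathbb T$. Also $(QS)(X)=S(X)$ and $|QS|_1\le2|S|_1\lesssim t/d_j$. If $j\ne1$ then $QS=S$, while if $j=1$ then $|QS|_2^2=(1-1/d_1)|S|_2^2$. Thus (2.2) and (A.9) yield

$$
\frac{t^2}{d_j}\lesssim g(S,S)=g(W,QS)-g(W-S,S)\lesssim\frac t{d_j}+|g(W-S,S)|. \tag{A.10}
$$

Subtracting $S$ from $W$ sets row $a$ of $M_j$ to zero. By (A.1), the entries of $W-S$ are therefore bounded by a multiple of $F'(\omega)=F(\omega)-t\,\mathbf 1\{\omega_j=a\}$.

Let $\mathbb E_0$ average over a uniform context and a uniform *ordered* pair of distinct models. By Assumption 2.2 and the symmetry between $\omega^+$ and $\omega^-$,

$$
|g(W-S,S)|\lesssim\frac t{d_j}\,\mathbb E_0\big[F'(\omega^+)+F'(\omega^-)\,\big|\,\omega_j^+=a\big].
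$$

Under this conditioning, $\omega_k^\pm$ is uniform on $[d_k]$ for each $k\ne j$. Each of $\omega_j^\pm$ either equals $a$, and then contributes nothing to $F'$, or is uniform on $[d_j]\setminus\{a\}$. Since the $f_k$ have bounded means, the conditional expectation is $O(1)$. Now (A.10) gives $t^2\lesssim t$, as required.

The argument used only (2.1), Assumption 2.2 and $I\asymp1$. By (4.2), the bounds (2.1) also hold for $\hat T$. For the last of them, Weyl's inequality shows that singular values move by at most $\|\Delta\|_F\lesssim\varepsilon\sqrt{d^\star}$. The same proof therefore applies to $\hat A$. ∎

### A.4. Proof of Corollary 4.4

Take $\|\Gamma\|_1=1$, so that $\|\Gamma\|_F\gtrsim1$. Testing (3.2) with $P_{\mathbb T}\Gamma$ gives

$$
|H^\star|_2\gtrsim\sqrt{d^\star}\,\|P_{\mathbb T}\Gamma\|_F\gtrsim\sqrt{\bar d}.
$$

With Step 1, this shows that $V_{\rm eff}\asymp\bar d$ and $\mathbb P^\star|\phi^\star|^3\lesssim\bar d^2$. The Lyapunov ratio is $O(\sqrt{\bar d/n})$. By Theorem 4.2 and Proposition 4.3, the standardized remainder is $O(\sqrt{\bar d\log^{2c}\bar d/n})$ with probability tending to one. The CLT follows.

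Step 2 and Cauchy–Schwarz give $|\mathbb P^\star\hat\phi^2-V_{\rm eff}|\lesssim\varepsilon\bar d$. For a bounded score, $\chi=\hat\phi^2/\bar d$ satisfies (A.5) with $\rho=\hat H(X)^2/\bar d$. Hence $|(\mathbb P_{n,k}-\mathbb P^\star)\hat\phi^2|\lesssim\varepsilon\bar d$ in every fold, with the stated probability. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 5.1

Take $\|\Gamma\|_1=1$. Every union bound below involves polynomially many events in $\bar d$, and is absorbed by increasing $\gamma$.

**Step 1: the form $\tilde g$ satisfies (A.6).** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Let $\Xi_i$ be independent, mean-zero, symmetric $p\times p$ matrices with $\|\Xi_i\|_{\rm op}\le b$ and $\|\sum_i\mathbb E\Xi_i^2\|_{\rm op}\le v$. Then

$$
\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|_{\rm op}\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
$$

The space $(\mathbb T,|\cdot|_2)$ has dimension $O(\bar d)$. On it, the random form $I(\eta^\star)V(X)W(X)$ is positive semidefinite and has norm $O(\bar d)$, by (A.3). Its mean has norm $O(1)$, so its second moment has norm $O(\bar d)$. Thus, with the required probability,

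$$
\big|\nu[I(\eta^\star)V(X)W(X)]-g(V,W)\big|\lesssim\varepsilon|V|_2|W|_2\qquad(V,W\in\mathbb T). \tag{B.1}
$$

The variables $d_j\mathbf 1\{\omega_j^\pm=a\}$ satisfy (A.5), so we may also assume that $\nu(\omega_j^\pm=a)\lesssim1/d_j$ for all $j,a$. Neither event involves $\hat T$.

On the second event, (A.2) gives $\nu[F(\omega^\pm)^2]\lesssim|W|_2^2$ for every $W\in\mathbb T$. By (A.1),

$$
\nu[W(X)^2]\lesssim|W|_2^2,\qquad \nu[(LW-W)(X)^2]\lesssim\varepsilon^2|W|_2^2 .
$$

Together with (B.1), Cauchy–Schwarz and $|I(\hat\eta)-I(\eta^\star)|\lesssim\varepsilon$, this proves (A.6) for $\tilde g$. In particular, $\tilde g$ is positive definite on $\hat{\mathbb T}$, so $\tilde H$ is well defined.

**Step 2: one extra term.** The three steps of Appendix A.2 now apply to $\tilde H$, except that the bracket in (A.8) need not vanish. Since $\langle\Gamma,\Delta_0\rangle=\tilde g(\tilde H,\Delta_0)$, they give

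$$
\tilde R_k=(\tilde g-\hat g)(\tilde H,\Delta_0)+O\big(\varepsilon^2(1+|\tilde H|_1)\big). \tag{B.2}
$$

Both forms satisfy (A.6), so the first term is $O(\varepsilon|\tilde H|_2|\Delta_0|_2)=O(\sqrt{\bar d}\,\varepsilon^2)$. Also $|\tilde H|_1\le|\tilde H|_2\lesssim\sqrt{\bar d}$. This proves (ii).

**Step 3: independent designs.** Put $\Lambda_\omega=d^\star P_{\hat{\mathbb T}}E_\omega$. Then $\tilde H=(d^\star)^{-1}\sum_\omega\tilde H_\omega\Lambda_\omega$, so

$$
|(\tilde g-\hat g)(\tilde H,\Delta_0)|\le|\tilde H|_1\max_\omega\big|(\nu-\Pi)[I(\hat\eta)\Lambda_\omega(X)\Delta_0(X)]\big| .
$$

The first bound in (A.3) transfers to $\hat{\mathbb T}$ through $L$. Hence

$$
|\Lambda_\omega|_2^2=(\Lambda_\omega)_\omega\le\|\Lambda_\omega\|_\infty\lesssim\sqrt{\bar d}\,|\Lambda_\omega|_2,
$$

which gives $|\Lambda_\omega|_2\lesssim\sqrt{\bar d}$ and $\|\Lambda_\omega\|_\infty\lesssim\bar d$.

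Conditionally on $\hat T$, the designs in $\nu$ are still independent with law $\Pi$, and $I(\hat\eta)\Lambda_\omega(X)\Delta_0(X)/\varepsilon$ satisfies (A.5). A union bound over the $d^\star\le\bar d^m$ indices makes the maximum $O(\varepsilon^2)$. As before, $|\tilde H|_1\le\tilde C_A$ and $\tilde C_A\gtrsim1$. Now (B.2) proves (i). ∎

### B.2. Proof of Proposition 5.2

**The instance.** Take dimensions $2\times d\times d$, the uniform design, $K=2$ and $n=2d^4$, so that $n'=d^4$. With $z=e_1-e_2$, let

$$
T^\star=\tfrac12\,z\otimes\mathbf 1\otimes\mathbf 1,\qquad \Gamma=z\otimes e_1\otimes e_1 .
$$

The rank is $(1,1,1)$ and $\mu=\kappa=1$. A design is $X=z\otimes e_u\otimes e_v$, with $(u,v)$ uniform on $[d]^2$, and $\eta^\star=1$.

The functions $W(X)$ with $W\in\mathbb T$ are exactly the sums $\alpha(u)+\beta(v)$. Substitution in (3.2) shows that

$$
h(X):=I(1)H^\star(X)=d\,\mathbf 1\{u=1\}+d\,\mathbf 1\{v=1\}-1 .
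$$

Also $\|P_{\mathbb T}\Gamma\|_F^2=2(2d-1)/d^2\ge(\bar d/d^\star)\|\Gamma\|_F^2$, so the alignment condition holds.

For $\ell\ge2$, put $\zeta_\ell=(\nu-\Pi)[h\,\mathbf 1\{v=\ell\}]$ and $\xi_\ell=\operatorname{sign}\zeta_\ell$. Put $\xi_1=0$. In each fold, choose

$$
\hat T=\tfrac12\,z\otimes\mathbf 1\otimes(\mathbf 1+\varepsilon\xi).
$$

This is a function of the training sample, and it always satisfies (4.2). Moreover $\Delta(X)=\varepsilon\xi_v$ and $\Delta\in\hat{\mathbb T}$, so we may take $\Delta_0=\Delta$.

**The remainder.** Each of the $d^2$ comparisons has expected count $d^2$ in the training sample. By Bernstein's inequality, with probability tending to one,

$$
\max_x|\nu(x)/\Pi(x)-1|\lesssim\sqrt{\log d}/d. \tag{B.3}
$$

Then $\nu$ itself satisfies Assumption 2.2. Proposition 4.3, applied with the designs $\Pi$ and $\nu$, gives $\tilde C_A\lesssim1$ and hence $|\tilde H|_1\lesssim1$.

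By (A.7) for $\tilde H$, we have $\Pi|I(\hat\eta)\tilde H(X)-h(X)|\lesssim\varepsilon\sqrt d$. Combining this with (B.2) and (B.3), in each fold and with probability tending to one,

$$
\tilde R_k=(\nu-\Pi)[h(X)\Delta(X)]+O(\varepsilon^2)=\varepsilon\Sigma+O(\varepsilon^2),\qquad \Sigma=\sum_{\ell\ge2}|\zeta_\ell| .
$$

**The lower bound.** For $\ell\ge2$, the variable $h\,\mathbf 1\{v=\ell\}$ has mean zero, variance $1-1/d$ and fourth moment at most $d^2$. Thus $\mathbb E\zeta_\ell^2\asymp1/n$ and $\mathbb E\zeta_\ell^4\lesssim1/n^2$. Hölder's inequality gives

$$
\mathbb E|\zeta_\ell|\ge(\mathbb E\zeta_\ell^2)^{3/2}(\mathbb E\zeta_\ell^4)^{-1/2}\gtrsim n^{-1/2}.
$$

Hence $\mathbb E\Sigma\gtrsim d/\sqrt n$, while $\mathbb E\Sigma^2\lesssim d^2/n$. The Paley–Zygmund inequality, $\mathbb P(\Sigma\ge\mathbb E\Sigma/2)\ge(\mathbb E\Sigma)^2/(4\,\mathbb E\Sigma^2)$, shows that in the first fold

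$$
\Sigma\gtrsim d/\sqrt n=\varepsilon\sqrt{d/\log^cd}
$$

with probability bounded away from zero. In the second fold $\Sigma\ge0$. Averaging the two remainders proves the claim for large $d$. ∎
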